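# Universal consistency of projection-based k–NN rules from a single estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Fraiman, Justel and Svarc that the random projection-based $k$–NN rule in $\mathbb R^p$, with districts of size $[rk]$ for fixed $r$, is weakly universally consistent when $k\to\infty$ and $k/n\to0$. The proof has one lemma: a prescribed point lies in the punctured ball spanned by the district with probability at most $3^p rk/n$. We apply it to the training points and to a fixed finite set. This makes it unnecessary to prove separately that neighbors converge, or to approximate by continuous functions. Beyond elementary probability, we use only the approximation of Borel sets from inside by compact sets.

*Key words and phrases:* $k$–NN rules; Pattern Recognition; Random Projections; Universal Consistency.

## 1 Introduction

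A classification rule uses a labelled training sample to assign a new observation to one of several groups. It is universally consistent if its probability of error approaches the smallest possible value, whatever the distribution of the data. Stone (1977) established this property for the $k$–nearest neighbor ($k$–NN) rule. Fraiman, Justel and Svarc (2008, Theorem 2) extended it to their RP$k$NN rule. That rule projects the $[rk]$ nearest neighbors, called the district, on random directions and collects $k$ votes on each direction.

Their proof quotes three results: Stone's theorem on weighted averages, Stone's inequality for integrable functions, and the convergence of the neighbors to the new observation, which goes back to Cover and Hart (1967). All three are proved in Devroye, Györfi and Lugosi (1996, Chapters 5 and 6). Another route to the consistency of $k$–NN rules relies on the Lebesgue–Besicovitch differentiation theorem (Devroye, 1981; Chaudhuri and Dasgupta, 2014).

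The most direct earlier proof for $k$–NN that we know, and the closest to ours, is in Collins, Kumari and Pestov (2020, Section 3). It first treats continuous regression functions with the Cover–Hart lemma. It then passes to the general case with the theorems of Lusin and Tietze and Stone's covering by cones. Like Stone's proof, it needs two separate arguments: a geometric one showing that no point is used too often as a neighbor, and a law of large numbers showing that neighbors are close. The same division appears in Györfi, Pestov, Walk and Weiss (2026).

Our observation is that the first argument also does the work of the second. A large ball centered in a given compact set must contain a point of a fixed finite net, and the geometric estimate says that each such point is rarely covered. The whole bias of the rule is then controlled by one inequality, (3.3) below. The proof uses no law of large numbers, no almost sure convergence, no differentiation of measures and no preliminary continuous case. Atoms and distance ties are allowed throughout.

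The geometric estimate itself is a version of Stone's lemma, and we claim no novelty for it. Related forms are in Devroye and Györfi (1985, p. 260), Miller, Teng, Thurston and Vavasis (1997) and Györfi et al. (2026). We prove it in full, replacing the cones by the volume comparison of Hadwiger (1957). From Collins et al. (2020) we take the idea of discarding the complement of a compact set, and the remark that ties do not matter once coincident points are left out. Finite covers were used to bound neighbor distances, by a separate counting argument, in Kulkarni and Posner (1995).

Section 2 fixes the notation and describes the rule. Section 3 contains the proof, and Section 4 concludes.

## 2 Classification rules

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^p\times\{1,\dots,m\}$. Write $\mu$ for the law of $X$, and let $\eta_l(x)=P(Y=l\mid X=x)$ be Borel versions, with values in $[0,1]$, of the conditional probabilities. The Bayes error is $L^*=1-E(\max_l\eta_l(X))$.

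A classifier $g_n$ may depend on the training sample and on auxiliary randomness independent of all the data. Let $L_n(g_n)$ be its probability of error given the training sample, so that $E(L_n(g_n))=1-E(\eta_{g_n(X)}(X))$. If $g_n(X)$ maximizes some scores $\hat\eta_1,\dots,\hat\eta_m$, then

$$0\le E(L_n(g_n))-L^*\le\sum_{l=1}^m E|\hat\eta_l-\eta_l(X)|. \tag{2.1}$$

Indeed, if $g=g_n(X)$ and $l\ne g$, then $\hat\eta_g\ge\hat\eta_l$ gives $\eta_l(X)-\eta_g(X)\le(\eta_l(X)-\hat\eta_l)+(\hat\eta_g-\eta_g(X))$.

### 2.1 Neighbors and districts

Fix $r\ge1$. Let $k$ be a positive integer, and suppose that the integer part $K=[rk]$ is at most $n$. The *district* $J$ is the set of indices of the $K$ training points nearest to $X$. Here and below, ties in distance go to the smaller index.

### 2.2 The RP$k$NN rule

Draw directions $f_1,\dots,f_N$ independently of the data. For each $j$, let $J_j$ consist of the $k$ indices $i\in J$ with the smallest values of $|\langle f_j,X_i-X\rangle|$. The RP$k$NN classifier $\tilde g_n(X)$ is a label with the most votes in $J_1,\dots,J_N$ altogether. Thus it maximizes

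$$\hat\eta_l=\sum_{i=1}^nW_i\,I_{\{Y_i=l\}},\qquad\text{where}\quad W_i=\frac1{Nk}\sum_{j=1}^N I_{\{i\in J_j\}}.$$

The weights are functions of $X,X_1,\dots,X_n$ and the directions, and

$$0\le W_i\le \frac1k,\qquad \sum_{i=1}^nW_i=1,\qquad W_i=0\ \text{ for } i\notin J. \tag{2.2}$$

The choice $r=1$ gives the ordinary $k$–NN rule.

## 3 Universal consistency

Consider the random set

$$B_n=\{z\ne X:\ \|X_i-X\|<\|z-X\|\ \text{ for fewer than $K$ indices } i\in\{1,\dots,n\}\}.$$

The definition makes sense for all $n\ge0$ and $K\ge1$. When $K\le n$, the set $B_n$ is the smallest closed ball about $X$ that contains the district, with its center removed.

**Lemma 1.** *For every $\mu$, every $n\ge0$, every $K\ge1$ and every $z\in\mathbb R^p$,*

$$P(z\in B_n)\le\frac{3^pK}{n+1}.$$

**Proof of Lemma 1.** Translate so that $z=0$, and put $X_0=X$. Let $S$ be the set of $i\in\{0,\dots,n\}$ such that $X_i\neq0$ and at most $K$ indices $j\in\{0,\dots,n\}$, counting $j=i$, satisfy $\|X_i-X_j\|<\|X_i\|$. Then $z\in B_n$ exactly when the index $0$ belongs to $S$. By symmetry $P(z\in B_n)=E|S|/(n+1)$, so it suffices to show that $|S|\le3^pK$.

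For $i\in S$, let $U_i$ be the open ball of radius $1/2$ about $u_i=X_i/\|X_i\|$. Suppose that the balls $U_j$, $j\in T$, have a common point, where $\emptyset\ne T\subset S$. Take $i\in T$ with $\|X_i\|$ largest. For every $j\in T$ we have $\|u_i-u_j\|<1$, and hence

$$\|X_i-X_j\|\le\big(\|X_i\|-\|X_j\|\big)+\|X_j\|\,\|u_i-u_j\|<\|X_i\|.$$

Since $i\in S$, this forces $|T|\le K$. So the balls $U_i$ cover no point more than $K$ times. They all lie in the ball of radius $3/2$ about the origin, and comparing volumes gives $|S|(1/2)^p\le K(3/2)^p$. ∎

**Theorem 1. (Fraiman, Justel and Svarc, 2008)** *Fix $p$, $m$ and $r\ge1$, and let $k\to\infty$ and $k/n\to0$ as $n\to\infty$. Then $E(L_n(\tilde g_n))\to L^*$ for every distribution of $(X,Y)$ on $\mathbb R^p\times\{1,\dots,m\}$. The number $N\geq 1$ of directions and their law are arbitrary and may vary with $n$.*

**Proof of Theorem 1.** Fix a label $l$, and write $\eta=\eta_l$ and $\hat\eta=\hat\eta_l$. By (2.1), it is enough to show that $E|\hat\eta-\eta(X)|\to0$. We have $|\hat\eta-\eta(X)|\le|V|+\Delta$, where

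$$V=\sum_{i=1}^nW_i\big(I_{\{Y_i=l\}}-\eta(X_i)\big),\qquad \Delta=\sum_{i=1}^nW_i\,|\eta(X_i)-\eta(X)|.$$

Given $X,X_1,\dots,X_n$ and the directions, the terms of $V$ are independent and centered. Therefore

$$E(V^2)\le\frac14E\Big(\sum_{i=1}^nW_i^2\Big)\le\frac1{4k}. \tag{3.1}$$

To bound $\Delta$, fix $\varepsilon>0$. Recall that the $\mu$-measure of a Borel subset of $\mathbb R^p$ is the supremum of the measures of its compact subsets (Billingsley, 1995, Theorem 12.3). Choose a compact subset of each of the sets $\{s\varepsilon\le\eta<(s+1)\varepsilon\}$, $s=0,\dots,[1/\varepsilon]$, so that their union $C$ has $\mu(C)\ge1-\varepsilon$. Disjoint compact sets are a positive distance apart, so for some $\delta>0$,

$$x,x'\in C,\quad\|x-x'\|<\delta\quad\Longrightarrow\quad|\eta(x)-\eta(x')|\le\varepsilon. \tag{3.2}$$

The open sets $\{x:0<\|x-z\|<\delta\}$, $z\in\mathbb R^p$, cover $C$. Let $Z$ be the set of centers of a finite subcover. Neither $C$ nor $Z$ depends on $n$. We claim that

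$$\Delta\le\varepsilon+I_{\{X\notin C\}}+\sum_{z\in Z}I_{\{z\in B_n\}}+\frac1k\sum_{i=1}^nI_{\{X_i\in B_n\setminus C\}}. \tag{3.3}$$

Since $\Delta\le1$, we may suppose that $X\in C$ and that $B_n$ misses $Z$. Some $z\in Z$ has $0<\|z-X\|<\delta$, so the radius of $B_n$ is less than $\delta$. By (3.2), the district points in $C$ together contribute at most $\varepsilon$ to $\Delta$. A district point outside $C$ differs from $X$, so it lies in $B_n\setminus C$, and it contributes at most $1/k$. This proves (3.3).

Lemma 1 bounds both sums in (3.3). For the first this is immediate. For the second, note that deleting $X_i$ from the sample does not change the number of training points strictly closer to $X$ than $X_i$. Conditioning on $X_i$ and applying the lemma to the other $n-1$ points, with the same $K$, gives

$$P(X_i\in B_n\setminus C)=\int_{\mathbb R^p\setminus C}P(z\in B_{n-1})\,\mu(dz)\le\frac{3^pK}{n}\,\varepsilon .$$

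Taking expectations in (3.3), and using (3.1) and $K\le rk$, we obtain

$$E|\hat\eta-\eta(X)|\le\frac1{2\sqrt k}+(2+3^pr)\,\varepsilon+3^pr\,|Z|\,\frac kn .$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Remark 1.** The proof holds without change for any norm on $\mathbb R^p$, and for any measurable way of breaking distance ties that does not look at the labels.

**Remark 2.** For practical use, Fraiman, Justel and Svarc (2008) suggest discarding directions that classify the district badly. The weights then depend on the labels, a case not treated in their theorem. Suppose that the votes are averaged over any nonempty subset of the $N$ directions, chosen measurably from $X$, the training sample and the directions. Properties (2.2) still hold, so the bound on $\Delta$ is unchanged. Also $|V|\le\max_j|V_j|$, where $V_j$ is the value of $V$ for the single direction $f_j$. Hence $E(V^2)\le N/(4k)$ by (3.1). This version of the rule is therefore universally consistent if, in addition to the hypotheses of Theorem 1, $N/k\to0$. In particular this covers fixed $N$.

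## 4 Conclusions

The weak universal consistency of the RP$k$NN rule in $\mathbb R^p$, and with it that of the classical $k$–NN rule, follows from a variance bound and one geometric estimate. Applied to a finite net, the estimate shows that districts are small. Applied to the training points, it shows that a set of small probability receives few votes. Some geometric input is unavoidable, because the $k$–NN rule fails to be universally consistent in every complete separable metric space that is not sigma-finite dimensional in the sense of Nagata (Pestov, 2025). Here that input is one triangle inequality and one comparison of volumes.
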